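\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{thm}{Theorem}
\newtheorem*{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Ens}{\mathrm{E}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ord}{\operatorname{ord}}

\title{Decoupling without symmetry and $\alpha$-determinantal processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Rains, the spectrum of the $m$-th power of a Haar unitary matrix splits into $m$ independent point processes. Cunden, Majumdar and O'Connell asked for a version without rotation symmetry. We show that any real rational map of degree $m$ with an interval of entirely real fibres splits an explicit family of unitarily invariant Hermitian ensembles into $m$ independent ones. We then prove converses for $\beta=2$ ensembles of $mN$ points, where $m,N\geq2$ and the weight has no atoms. On the line, these are the only cases in which an at most $m$-to-one Borel map produces $m$ independent parts; in particular, the map is rational up to a relabelling of its values. For absolutely continuous weights in the plane, such a splitting forces a symmetry. We also find all weights on $\C$ and all Borel maps for which the image is $\alpha$-determinantal with $\alpha=-1/m$ and a self-adjoint kernel.
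\end{abstract}

\section{Introduction}

A point process is $\alpha$-determinantal with kernel $K$ when its correlation functions are
\[
\varrho_k(x_1,\dots,x_k)=\sum_{\pi\in S_k}\alpha^{k-\operatorname{cyc}(\pi)}\prod_{i=1}^kK(x_i,x_{\pi(i)}),
\]
where $\operatorname{cyc}(\pi)$ counts the cycles of $\pi$~\cite{ST}. In this paper the term always refers to $\alpha=-1/m$, with $m\geq2$ an integer and $K$ self-adjoint, $0\leq K\leq m$. The process is then the union of $m$ independent determinantal processes with kernel $K/m$.

Cunden, Majumdar and O'Connell~\cite{CMO} obtained such processes as scaling limits of excited free fermions, and asked whether they occur exactly in random matrices of finite size. They pointed to Rains' theorem~\cite{Rains97,Rains03}: for $U$ Haar distributed in $\mathcal U(mN)$, the spectrum of $U^m$ has the law of $m$ independent spectra from $\mathcal U(N)$. Their paper ends with the problem of extending this decoupling to ensembles that have no rotation symmetry.

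We study this problem for the $\beta=2$ ensembles $\Ens_n(\mu)$, which consist of $n$ points with joint law proportional to
\begin{equation}
\prod_{i<j}|x_i-x_j|^2\,\prod_{i=1}^n\de\mu(x_i).
\end{equation}
They include the spectra of the usual Hermitian, unitary and normal matrix models.

Our first finding is that on the line no symmetry is needed. For example, take any distinct real $a_1,\dots,a_{m-1}$ and any positive $c_1,\dots,c_{m-1}$, and put
\begin{equation}\label{eq:boole}
h(x)=x-\sum_{k=1}^{m-1}\frac{c_k}{x-a_k}.
\end{equation}
Let $H$ be a Hermitian matrix of size $mN$ with density proportional to
\begin{equation}\label{eq:model}
e^{-\frac12\tr h(H)^2}\prod_{k=1}^{m-1}\det(H-a_k)^{-2N}.
\end{equation}
Then the spectrum of $h(H)$ is distributed exactly as the union of $m$ independent GUE spectra of size $N$. This is one case of an identity for real rational maps, in which the $m$ parts may have different laws.

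The main result is the converse, for $n=mN$ with $N\geq2$ and $\mu$ without atoms. Suppose that a Borel map, at most $m$-to-one, sends $\Ens_n(\mu)$ to a union of $m$ independent nonempty processes. Nothing else is assumed about the map or the parts. On the line we prove that the map has the fibres of a rational function, and that the weight and the parts are those of our identity. For absolutely continuous weights in the plane, we prove that the map is the quotient by a symmetry of the ensemble. Finally, up to changes of variable, the maps~\eqref{eq:boole} account for all the $\alpha$-determinantal images of these ensembles. The precise statements are collected in the Theorem of Section~\ref{sec:sum}.

Section~\ref{sec:back} reviews earlier work and the tools we need. The identity is proved in Section~\ref{sec:rat}, and the converses in Section~\ref{sec:conv}. Section~\ref{sec:sum} contains the summary, a consequence for polynomial potentials, and the cases that remain open.

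\paragraph{Some notation.} $\Pol_k$ is the space of complex polynomials of degree less than $k$. For a signed measure $\tau$, $G_k(\tau)$ is the Hermitian form $u\mapsto\int|u|^2\de\tau$ on $\Pol_k$. A measure on a finite set is identified with its weights. The sign $\propto$ means equality up to a nonzero constant factor. In $\Ens_n(\mu)$, the measure $\mu$ is always nonzero and without atoms, and $\int(1+|x|)^{2n-2}\de\mu<\infty$.

\section{Power maps and $\beta=2$ ensembles}
\label{sec:back}

Rains~\cite{Rains03} treated the powers of all the classical compact groups. Independence of high powers was extended to radial weights in~\cite{HKPV}, and Dubach~\cite{Dubach} extended the full decoupling to such weights. On the line, the squares of the points split into two independent ensembles when the weight is even~\cite{Forrester06,EL}. Matrix models with potential $W(x^m)$ are factorised in~\cite{CHPS}; see~\cite{Forrester24} for a survey of such relations. These results all come from a group of rotations or reflections.

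Our construction has relatives outside probability. Geronimo and Van Assche~\cite{GVA} studied the orthogonal polynomials of weights built from a polynomial map and an interlacing polynomial. These weights reappear in Section~\ref{sec:ex}. Following Cowen~\cite{Cowen}, Strouse, Timotin and Zarrabi~\cite[Corollary~3.4]{STZ} showed that composition with an inner function turns a truncated Toeplitz operator into a direct sum of copies of itself. For finite Blaschke products this is the operator counterpart, on the circle, of example~\eqref{eq:model}. A related mechanism appears in the multilocal fermions of Rehren and Tedesco~\cite{RT}. We know of no earlier converse to Rains' theorem.

Let $X=\Ens_n(\mu)$ and let $f$ be a Borel map from $\C$ to a standard Borel space. We say that $f$ \emph{decouples $X$ into $m$ parts} if two conditions hold:
\begin{itemize}
\item $f$ is at most $m$-to-one on a set of full $\mu$-measure;
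\item $f(X)$ is distributed as a union of $m$ independent point processes, none of which is almost surely empty.
\end{itemize}
The proof of Lemma~\ref{lem:fact} shows that an $m$-to-one map cannot give more than $m$ parts. Two maps $f,h$ have \emph{the same fibres} if $f(x)=f(x')\Leftrightarrow h(x)=h(x')$ on a set of full measure. They then differ by a relabelling of their values.

We shall use the following standard facts. The Heine--Andr\'eief formula states that
\begin{equation}\label{eq:heine}
\mathbb E\prod_{x\in X}g(x)=\frac{\det G_n(g\mu)}{\det G_n(\mu)}
\end{equation}
for bounded real $g$. Expectations of this kind determine the law of a finite point process.

A \emph{M\"obius change of variable} $x\mapsto(ax+b)/(cx+d)$ sends $\Ens_n(\mu)$ to $\Ens_n(\mu')$, where $\mu'$ is the image of $|cx+d|^{2n-2}\mu$. The same rule transforms all the forms $G_n(\tau)$ by one linear automorphism of $\Pol_n$. In particular, ensembles on a circle are equivalent to ensembles on the line.

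If $h=P/Q$ is a rational function of degree $d$ in lowest terms, then
\begin{equation}\label{eq:tensor}
\Pol_d\otimes\Pol_k\to\Pol_{dk},\qquad u\otimes q\mapsto u\,Q^{k-1}q(h),
\end{equation}
is an isomorphism. Indeed, restriction to generic fibres of $h$ shows that it is injective.

The last two facts are a form of Lagrange interpolation and a theorem of Motzkin and Taussky~\cite{MT}.
\begin{itemize}
\item[(L)] Let $R$ have degree $k$ and simple zeros, and let $l\leq k$. Weights $\omega$ on the zeros satisfy $\sum\omega(x)v(x)=0$ for all $v\in\Pol_l$ if and only if $\omega=S/R'$ for some $S\in\Pol_{k-l}$.
\item[(MT)] If $T,T'$ are Hermitian matrices and $\det(I+sT+s'T')=\prod_j(1+s\lambda_j+s'\lambda'_j)$ identically, then $T$ and $T'$ commute. Their joint eigenvalues are then $(\lambda_j,\lambda_j')$.
\end{itemize}

\section{Rational maps}
\label{sec:rat}

\subsection{The decoupling identity}
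\label{sec:id}

Let $h=P/Q$ be a real rational function of degree $m$ in lowest terms, and put $R_y=P-yQ$. Choose distinct \emph{nodes} $s_1,\dots,s_m\in\R\cup\{\infty\}$ and let $S=\prod_j(x-s_j)$. If $s_j=\infty$, the factor $x-s_j$ is read as $1$, and $R_y(s_j)$ is read as the coefficient of $x^m$ in $R_y$.

Call $y\in\R$ \emph{admissible} if $R_y$ has $m$ simple real zeros which strictly alternate with the nodes. Whenever some $R_{y_0}$ has $m$ simple real zeros, the nodes can be chosen so that an interval around $y_0$ is admissible. For a measure $\nu$ without atoms on the admissible set, define
\[
h^*\nu=\int\sum_{x\in h^{-1}(y)}\frac{\delta_x}{|h'(x)|}\,\de\nu(y).
\]
If $\nu$ has density $\rho(y)$, then $h^*\nu$ has density $\rho(h(x))$.

\begin{prop}\label{prop:id}
Let $N\geq2$ and choose signs $\eps_1,\dots,\eps_m\in\{\pm1\}$. Put $N_j=N-\frac{1+\eps_j}2$, $n=\sum_jN_j$ and
\[
\mu=|Q|^{1-2N}\prod_{j=1}^m|x-s_j|^{\eps_j}\;h^*\nu .
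\]
If $\Ens_n(\mu)$ is defined, then
\begin{equation}\label{eq:id}
h\big(\Ens_n(\mu)\big)\overset{d}{=}\bigcup_{j=1}^m\Ens_{N_j}\big(|R_y(s_j)|^{\eps_j}\,\nu(\de y)\big),
\end{equation}
with independent ensembles on the right.
\end{prop}

\begin{proof}
The polynomials $u_j=S/(x-s_j)$ form a basis of $\Pol_m$. Apply the residue theorem to $u_ju_k/(SR_y)$. Apart from the zeros of $R_y$, there is a residue only when $j=k$, and only at $s_j$. For admissible $y$, the product $SR_y'$ has constant sign on the zeros of $R_y$. Hence
\begin{equation}\label{eq:res}
\sum_{R_y(x)=0}\frac{u_j(x)u_k(x)}{|S(x)R_y'(x)|}=\delta_{jk}\frac{\gamma_j}{|R_y(s_j)|},
\end{equation}
where $\gamma_j=|S'(s_j)|$ for a finite node and $\gamma_j=1$ for $s_j=\infty$.

By~\eqref{eq:tensor}, each element of $\Pol_{mN}$ is uniquely $\sum_ju_jQ^{N-1}q_j(h)$ with $q_j\in\Pol_N$. It vanishes at $s_j$ if and only if $q_j(y)=R_y(s_j)r_j(y)$ with $r_j\in\Pol_{N-1}$. Here vanishing at $\infty$ means that the coefficient of $x^{mN-1}$ is zero.

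Let $S_+=\prod_{\eps_j=1}(x-s_j)$. Then $S_+\Pol_n$ consists of the elements of $\Pol_{mN}$ that vanish at the nodes with $\eps_j=1$. Expand $S_+v$ as above, and put $r_j=q_j$ when $\eps_j=-1$. This defines an isomorphism $v\mapsto(r_1,\dots,r_m)$ from $\Pol_n$ to $\bigoplus_j\Pol_{N_j}$.

Now $\prod_j|x-s_j|^{\eps_j}=S_+^2/|S|$, and $R_y'=Qh'$ on $h^{-1}(y)$. So~\eqref{eq:res} gives
\[
\int|v|^2\,g(h)\,\de\mu=\sum_{j=1}^m\gamma_j\int|r_j(y)|^2\,g(y)\,|R_y(s_j)|^{\eps_j}\,\de\nu(y)
\]
for every bounded $g$. Take determinants and use~\eqref{eq:heine}.
\end{proof}

When all the signs equal $\eps$, the parts have equal sizes. Replacing $N$ by $N+1$ if $\eps=1$, we obtain
\begin{equation}\label{eq:family}
\mu=\Big|\frac SQ\Big|^{\eps}Q^{-2N}\,h^*\nu
\qquad\Longrightarrow\qquad
h\big(\Ens_{mN}(\mu)\big)\overset d=\bigcup_{j=1}^m\Ens_N\big(|R_y(s_j)|^\eps\nu(\de y)\big).
\end{equation}

\subsection{Identical parts and polynomial maps}
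\label{sec:ex}

For the map~\eqref{eq:boole}, take the poles $a_1,\dots,a_{m-1},\infty$ as nodes. The map increases from $-\infty$ to $+\infty$ between consecutive poles, so every real $y$ is admissible. Moreover $S=Q$, and $R_y(s_j)$ does not depend on $y$. Thus for any $\nu$ and
\begin{equation}\label{eq:iid}
\mu=\prod_{k=1}^{m-1}(x-a_k)^{-2N}\,h^*\nu,
\end{equation}
the process $h(\Ens_{mN}(\mu))$ is a union of $m$ independent copies of $\Ens_N(\nu)$. It is $\alpha$-determinantal, and its kernel is $m$ times the Christoffel--Darboux kernel of $\nu$. A Gaussian $\nu$ gives~\eqref{eq:model}.

For $m\geq3$ these maps have, in general, no symmetry. If the $2m-2\geq4$ critical values of $h$ are distinct, a M\"obius map $\gamma$ with $h\circ\gamma=h$ fixes every critical point, and is therefore the identity. Rains' theorem for $\mathcal U(mN)$ is the most symmetric case of~\eqref{eq:family}. It corresponds to $Q+iP=(1+ix)^m$, $S\propto Q$ and $\rho(y)=(1+y^2)^{-N}$.

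Next let $h$ be a polynomial with simple real critical points $s_1,\dots,s_{m-1}$, and take $s_m=\infty$ and $\eps=1$. For any density $\rho$ carried by the values with $m$ real preimages,
\[
h\big(\Ens_{mN}(|h'|\rho(h)\,\de x)\big)\overset d=\Ens_N(\rho\,\de y)\cup\bigcup_{j=1}^{m-1}\Ens_N\big(|y-h(s_j)|\,\rho\,\de y\big).
\]
So a model on $m$ intervals reduces to $m$ independent models on one interval. Each finite critical value appears as a fixed charge in one of them.

\section{Decoupling maps}
\label{sec:conv}

From now on $m,N\geq2$, $n=mN$ and $X=\Ens_n(\mu)$. Unless stated otherwise, $f$ decouples $X$ into parts $Y_1,\dots,Y_m$.

Put $\eta=f_*\mu$, which has no atoms, and disintegrate $\mu=\int\sigma_y\,\de\eta(y)$. The measures $\sigma_y$ have disjoint supports $F_y$ of at most $m$ points. We call $y$ a \emph{label} and $F_y$ its \emph{fibre}. Null sets of labels, and in particular finite sets, will be discarded freely. Let $A_y=G_n(\sigma_y)$, and let $R_y$ be the monic polynomial with zero set $F_y$. When the labels are the values of a rational map, this agrees with the earlier $R_y$ up to a factor.

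\subsection{From independence to linear algebra}

\begin{lem}\label{lem:fact}
Outside a null set of labels we have $|F_y|=m$, and for every finite set $J$ of labels
\begin{equation}\label{eq:fact}
\det\sum_{y\in J}t_yA_y\;\propto\;\prod_{j=1}^m\ \sum_{I\subset J,\ |I|=N}p_j(I)\prod_{y\in I}t_y .
\end{equation}
Here $p_j(I)>0$ is given by a symmetric multilinear function of the forms $A_y$, $y\in I$, and this function depends only on the law of $Y_j$. The laws of the parts are unique up to order.
\end{lem}

\begin{proof}
The sizes of the $Y_j$ are independent and have constant sum, so they are constants $n_j\geq1$. For bounded real $g$ put $A(g)=\int gA_y\,\de\eta$ and $\Phi_j(g)=\mathbb E\prod_{y\in Y_j}g(y)$. By~\eqref{eq:heine},
\[
\det A(g)\propto\prod_j\Phi_j(g).
\]
Let $L$ be the finite-dimensional real space of all the forms $A(g)$. It contains almost every $A_y$, because a linear functional that kills $L$ kills almost every $A_y$.

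Suppose that $A(g_0)=0$ and $\inf g>0$. Then $\prod_j\Phi_j(g+tg_0)$ is a nonzero constant in $t$, so each of its polynomial factors is constant. By polynomiality in $g$, the same holds for all $g$. Therefore $\Phi_j$ is a homogeneous polynomial of degree $n_j$ on $L$, and $\det\propto\prod_j\Phi_j$ on $L$.

Let $d_j(y)$ be the degree in $t$ of $\Phi_j(A+tA_y)$ for generic $A\in L$. Then
\[
\sum_jd_j(y)=\operatorname{rank}A_y=|F_y|\leq m.
\]
If $d_j(y)=0$ for $n$ different labels, the sum $A$ of their forms would satisfy $\Phi_j(A)=\Phi_j(0)=0$. This is impossible, since $A$ is positive definite. So $d_j(y)=1$ for all $j$, and $|F_y|=m$, with finitely many exceptions. The same count shows that $\det|_L$ has at most $m$ irreducible factors. These must be the $\Phi_j$, which proves uniqueness.

The polynomial $\Phi_j(\sum t_yA_y)$ is affine in each $t_y$. A sum of the forms of $N$ different labels is positive definite, so $n_j\leq N$. Since $\sum n_j=mN$, we get $n_j=N$. This proves~\eqref{eq:fact} with $p_j(I)=\Phi_j(\sum_{y\in I}A_y)$. This number is the coefficient of $\prod_{y\in I}t_y$, so it is multilinear. It is positive because $\Phi_j(A(1))=1$ and $\Phi_j$ has no zero on the convex cone of positive definite forms in $L$.
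\end{proof}

The kernel of $A_b$ is $R_b\Pol_{n-m}$, and the coefficient of $t_b^m$ in $\det(A+t_bA_b)$ is a constant times the determinant of $A$ on this kernel. Taking this coefficient in~\eqref{eq:fact} gives an identity of the same kind for the labels $y\neq b$, with
\[
N\to N-1,\qquad\sigma_y\to|R_b|^2\sigma_y,\qquad p_j(I)\to p_j(I\cup\{b\}).
\]
We call this operation \emph{freezing} the label $b$.

\begin{lem}\label{lem:diag}
Freeze any set $I$ of $N-1$ labels, and let $\omega_y=\prod_{b\in I}|R_b|^2\sigma_y$. There is a basis of $\Pol_m$ in which
\[
G_m(\omega_y)=\diag\big(p_1(I\cup\{y\}),\dots,p_m(I\cup\{y\})\big)\qquad\text{for all }y\notin I.
\]
\end{lem}

\begin{proof}
After freezing, $\det\sum t_yG_m(\omega_y)$ is a product of linear forms. Use one of the $G_m(\omega_y)$ as an inner product. By (MT), the operators representing the others commute, so all the forms are diagonal in one basis. Unique factorisation identifies the diagonal entries with the $p_j$, up to order and constant factors. We absorb these in the basis.
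\end{proof}

\subsection{Changing the frozen fibre}

The basis in Lemma~\ref{lem:diag} may depend on the frozen labels. The main step of the proof is to remove this dependence. Freeze $N-2$ labels, and write $\tau_y$ for the resulting weights and $p_j(a,b)$ for the resulting coefficients.

\begin{lem}\label{lem:core}
There are a set $B$ of labels of positive measure and a decomposition $\Pol_m=\bigoplus_cU_c$ with the following properties.
\begin{itemize}
\item[(a)] Fix $b\in B$. The spaces $U_c$ are mutually orthogonal for all the forms $G_m(|R_b|^2\tau_y)$, $y\in B\setminus\{b\}$. On each $U_c$ these forms are proportional to one another.
\item[(b)] For distinct $b,b',y\in B$ we have $R_bU_c\subset R_{b'}U_c+R_yU_c$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Generic triples.} Among the sets of positive measure, choose $B$ to minimise the dimension of $\operatorname{span}\{A_y:y\in B\}$. A linear function of $A_y$ then vanishes either on all of $B$ or on a null subset.

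Call $j$ and $k$ equivalent if $q_{jk}=p_j/p_k$ is constant on pairs of distinct labels in $B$. Let $c$ range over the equivalence classes. Call a triple of distinct labels $a,b,y\in B$ \emph{generic} if $q_{jk}(a,b)$, $q_{jk}(a,y)$, $q_{jk}(b,y)$ are pairwise distinct for all inequivalent $j,k$.

Almost every triple is generic. Otherwise, by Fubini's theorem, there are inequivalent $j,k$ and a set of $b$ of positive measure such that $p_j(\cdot,b)=\kappa(b)p_k(\cdot,b)$ on a set of positive measure, hence on $B$. By symmetry, $\kappa(b)$ is a constant $\kappa$. For each $a\in B$ we then have $p_j(a,\cdot)=\kappa p_k(a,\cdot)$ on a set of positive measure, hence on $B$. This makes $j$ and $k$ equivalent, a contradiction.

Put $D_y=G_{2m}(\tau_y)$ and $K_b=\ker D_b=R_b\Pol_m$. By Lemma~\ref{lem:diag}, $K_b$ has a basis in which $D_y=\diag(p_j(b,y))$ for all $y\neq b$. Let $K_{b,c}$ be the span of the basis vectors with $j\in c$. For a generic triple, $K_{b,c}$ is exactly the eigenspace of $D_y$ relative to $D_a$ on $K_b$ with eigenvalue $p_j(b,y)/p_j(a,b)$, $j\in c$.

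\emph{Three fibres.} We claim that, for a generic triple,
\begin{equation}\label{eq:three}
K_{y,c}\subset V_c:=K_{b,c}\oplus K_{a,c}.
\end{equation}
We have $\Pol_{2m}=K_b\oplus K_a$. Give $K_b$ the inner product $D_a$, and $K_a$ the inner product $D_b$. Restriction to $F_y$ defines invertible maps $C:K_b\to L^2(\tau_y)$ and $C':K_a\to L^2(\tau_y)$, and
\[
\det(t_aD_a+t_bD_b+D_y)\propto(t_at_b)^m\det\big(I+t_a^{-1}CC^*+t_b^{-1}C'C'^*\big).
\]
Comparison with the frozen form of~\eqref{eq:fact} gives
\[
\det(I+sCC^*+s'C'C'^*)=\prod_j\Big(1+s\frac{p_j(b,y)}{p_j(a,b)}+s'\frac{p_j(a,y)}{p_j(a,b)}\Big).
\]
By (MT) and genericity, $CC^*$ and $C'C'^*$ have the same eigenspaces $E_c$, and $CK_{b,c}=E_c=C'K_{a,c}$. Thus $K_y\cap V_c$ has dimension $|c|$. It consists of the sums $v+w$ with $v\in K_{b,c}$, $w\in K_{a,c}$ and $Cv=-C'w$. For such a vector and $j\in c$,
\[
D_a(v+w)=\frac{p_j(a,b)}{p_j(b,y)}\|Cv\|^2,\qquad D_b(v+w)=\frac{p_j(a,b)}{p_j(a,y)}\|Cv\|^2 .
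\]
The spaces $K_y\cap V_c$ span $K_y$ and are orthogonal for both $D_a$ and $D_b$. They are therefore the eigenspaces of $D_a$ relative to $D_b$ on $K_y$, with eigenvalues $p_j(a,y)/p_j(b,y)$. Hence $K_y\cap V_c=K_{y,c}$, which proves~\eqref{eq:three}.

\emph{Constancy.} Fix $a,b$ so that $(a,b,y)$ is generic for almost every $y\in B$. Let $\Pi$ be an operator on $\Pol_{2m}$ that acts on the $V_c$ by distinct scalars. By~\eqref{eq:three}, for almost every $y\in B$ the point $[R_y]$ lies in
\[
\Sigma=\{[R]\in\mathbb P(\Pol_{m+1}):\ \Pi(R\Pol_m)\subset R\Pol_m\}.
\]
Multiplication by any $R\neq0$ is injective from $\Pol_m$ to $\Pol_{2m}$. So $\Sigma$ is Zariski closed, and $[R]\mapsto R^{-1}\Pi R\in\operatorname{End}(\Pol_m)$ is a regular map on $\Sigma$. A regular function on a projective algebraic set is constant on each of its finitely many components. We may therefore shrink $B$, keeping positive measure, so that $R_y^{-1}\Pi R_y$ is one fixed operator. Let $U_c$ be its eigenspaces.

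Now $K_{y,c}=R_yU_c$ for all $y\in B$, which gives (a). Any two of these subspaces of $V_c$ meet only in $0$, so together they span $V_c$. This gives (b).
\end{proof}

\subsection{The line}

We first find the possible weights when the map is known to be rational. The commutator argument in the next proof is a Hankel version of the description of commuting Toeplitz matrices and truncated Toeplitz operators in~\cite{GP} and~\cite[Theorem~6.1]{CT}.

\begin{lem}\label{lem:line}
Let $h=P/Q$ be real of degree $m$. For infinitely many real $y$, suppose that $R_y=P-yQ$ has $m$ simple real zeros, carrying positive weights $\omega_y$. Suppose that the forms $G_m(\omega_y)$ are diagonal in a common basis. Then there are nodes $s_1,\dots,s_m$ and a sign $\eps$ such that all but finitely many of these $y$ are admissible and satisfy
\begin{equation}\label{eq:weights}
\omega_y\,Q\,R_y'\propto(S/Q)^\eps\quad\text{on }h^{-1}(y).
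\end{equation}
\end{lem}

\begin{proof}
It suffices to prove~\eqref{eq:weights} for some real polynomial $S$ of degree at most $m$. Indeed, positivity of $\omega_y$ then makes $S$ alternate in sign along $h^{-1}(y)$. So its zeros, with $\infty$ added if $\deg S=m-1$, are simple and alternate with that fibre.

In this proof all polynomials are real. Let $\ell_y$ be integration against $\omega_y$ on $\Pol_{2m-1}$, and let $\mathcal H$ be the span of the $\ell_y$. Note that $\ell_y$ kills $R_y\Pol_{m-1}$. Consider the condition
\begin{equation}\label{eq:kill}
\text{there is a nonzero $S\in\Pol_{m+1}$ such that every $\ell\in\mathcal H$ kills $S\Pol_{m-1}$.}
\end{equation}
If it holds, (L) gives $\omega_yS\propto1/R_y'$ unless $S$ vanishes on $h^{-1}(y)$. This is~\eqref{eq:weights} with $\eps=-1$. Condition~\eqref{eq:kill} clearly holds when $\dim\mathcal H=1$.

\emph{It also holds when $\dim\mathcal H\geq3$.} Fix one value $y_0$ and identify $\Pol_m$ with $L^2(\omega_{y_0})$. Let $M$ be multiplication by $x$ on this space, and let $e$ be a unit vector orthogonal to $\Pol_{m-1}$. By (L), $e$ has no zero on $h^{-1}(y_0)$. Also $Me=xe-\kappa R_{y_0}$ with $\kappa\neq0$.

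Represent $\ell\in\mathcal H$ by the symmetric operator $T$ with $\langle Tu,v\rangle=\ell(uv)$. These operators commute, by hypothesis. For $u,v\in\Pol_{m-1}$,
\[
\langle[T,M]u,v\rangle=0,\qquad\langle[T,M]e,v\rangle=-\kappa\,\ell(R_{y_0}v).
\]
Define linear forms on $\Pol_{m-1}$ by $\varphi_\ell(v)=\ell(R_{y_0}v)$ and $\psi_\ell(v)=\ell(ev)$. Since $[T,M]$ is antisymmetric, $[T,M]v=\kappa\varphi_\ell(v)e$. If $T'$ represents $\ell'$, it follows that
\[
\langle[T',[T,M]]v,v\rangle=2\kappa\,\varphi_\ell(v)\psi_{\ell'}(v).
\]
The left side is symmetric in the commuting operators $T,T'$. Therefore
\begin{equation}\label{eq:minor}
\varphi_\ell\,\psi_{\ell'}=\varphi_{\ell'}\,\psi_\ell\qquad(\ell,\ell'\in\mathcal H).
\end{equation}
If $\varphi_\ell=\psi_\ell=0$, then $T$ commutes with $M$ and has the nowhere vanishing eigenvector $e$, so $T$ is scalar. Thus the pairs $(\varphi_\ell,\psi_\ell)$ form a space of dimension at least $2$. If one pair consisted of independent linear forms, then by~\eqref{eq:minor} and unique factorisation every pair would be a multiple of it. So some nonzero pair satisfies a nontrivial relation $\lambda\varphi_\ell+\lambda'\psi_\ell=0$. By~\eqref{eq:minor}, every pair satisfies the same relation. This is~\eqref{eq:kill} with $S=\lambda R_{y_0}+\lambda'e$.

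\emph{Suppose finally that~\eqref{eq:kill} fails}, so that $\dim\mathcal H=2$. For each $y$, the only elements of $\mathcal H$ that kill $R_y\Pol_{m-1}$ are then the multiples of $\ell_y$. If two of the $\ell_y$ were proportional, they would kill $R_z\Pol_{m-1}$ for every $z$, and all the $\ell_z$ would be proportional. Hence any three, $\ell_{y_1},\ell_{y_2},\ell_{y_3}$, satisfy a linear relation with nonzero coefficients.

Apply (L) to $R_{y_1}R_{y_2}R_{y_3}$ and $\Pol_{2m-1}$, and note that $R_z=(y-z)Q$ on $h^{-1}(y)$. We obtain $S\in\Pol_{m+1}$ with $\omega_y\propto S/(Q^2R_y')$ for $y=y_1,y_2,y_3$. For any other $y$, apply (L) to $R_{y_1}R_{y_2}R_y$ with the same $S$. It shows that the weights $S/(Q^2R_y')$ on $h^{-1}(y)$ define an element of $\mathcal H$. This element kills $R_y\Pol_{m-1}$, so it is a multiple of $\ell_y$. The multiple is nonzero unless $S$ vanishes on $h^{-1}(y)$. This is~\eqref{eq:weights} with $\eps=1$.
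\end{proof}

\begin{prop}\label{prop:line}
If $\mu$ is carried by $\R$, then $f$ has the same fibres as a real rational map $h$ of degree $m$, and $\mu$ is of the form~\eqref{eq:family}.
\end{prop}

\begin{proof}
\emph{Many fibres come from one rational map.} Take $B$ and $U_c$ from Lemma~\ref{lem:core}, and fix $b,b'\in B$. On each $U_c$, the forms $G_m(|R_b|^2\tau_y)$ and $G_m(|R_{b'}|^2\tau_y)$ are multiples of two fixed positive forms. So one basis $u_1,\dots,u_m$ of $\Pol_m$ is orthogonal for all of them.

If $u_1$ has no zero on $F_y$, the equations $\sum_{x\in F_y}\omega(x)\overline{u_1(x)}u_j(x)=0$, $j\geq2$, determine the weights $\omega$ up to a factor. Hence $|R_b/R_{b'}|$ is constant on $F_y$ for all but finitely many $y\in B$. By Fubini's theorem, we can fix $y$ and $b'$ so that this holds for almost every $b\in B$.

The values of $R_b$ on $F_y$ are real, so they have only finitely many sign patterns. Thus for $b$ in a set of positive measure, the restrictions $R_b|_{F_y}$ are proportional to a single one, $R_{b_0}|_{F_y}$. These $R_b$ lie in the span of $P=R_{b_0}$ and $Q=R_y$, so these $F_b$ are fibres of $h=P/Q$.

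\emph{Almost all fibres do.} Let $B_1$ be the set of all labels whose fibre is the $h$-preimage of a real number, and identify these labels with those numbers. For distinct $b,y\in B_1$ we have $R_b\propto Q$ on $F_y$. Freeze $N-1$ labels from $B_1$. Lemmas~\ref{lem:diag} and~\ref{lem:line} give
\begin{equation}\label{eq:first}
\sigma_y\,Q^{2N-1}R_y'\propto(S/Q)^\eps\quad\text{on }F_y
\end{equation}
for all but finitely many $y\in B_1$. Now take a label $a\notin B_1$, and freeze it together with $N-2$ labels from $B_1$. The same lemmas give
\[
\sigma_y\,R_a^2\,Q^{2N-3}R_y'\propto(S_a/Q)^{\eps_a},
\]
where $S_a$ has simple zeros. So the rational function
\[
\chi=(R_a/Q)^2\,(S/Q)^\eps\,(S_a/Q)^{-\eps_a}
\]
is constant on infinitely many fibres of $h$. It agrees at infinitely many points with its average over the fibres of $h$, so it is a rational function of $h$.

Discard the finitely many $a$ for which $F_a$ meets a fibre of $h$ containing $\infty$, a critical point, or a zero of $SQ$. If some $a\notin B_1$ remains, there are $x\in F_a$ and $x'\notin F_a$ with $h(x)=h(x')$. The orders of $\chi$ at these two points agree:
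\[
2-\eps_a\ord_xS_a=-\eps_a\ord_{x'}S_a .
\]
This is impossible, because $S_a$ has simple zeros. So $B_1$ has full measure. Since $R_y'\propto Qh'$ on $F_y$, equation~\eqref{eq:first} says that $\mu$ is of the form~\eqref{eq:family}.
\end{proof}

\subsection{$\alpha$-determinantal images}

Write $z^*=-1/\overline z$ for the antipode of $z$ on the Riemann sphere, and count lines as circles. The first part of the next lemma is a finite case of a result of Belov, Mengestie and Seip~\cite{BMS}.

\begin{lem}\label{lem:circle}
Consider a family of at least two disjoint $k$-point sets in $\C$, with positive weights $\omega$ such that the forms $G_k(\omega)$ are all proportional.
\begin{itemize}
\item[(a)] If $k\geq3$, all the sets lie on one circle.
\item[(b)] If $k=2$, a M\"obius change of variable makes them all antipodal pairs. In any coordinate in which they are antipodal, $(1+|z|^2)\omega(z)$ is constant on each pair.
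\end{itemize}
\end{lem}

\begin{proof}
(a) Let $F,F'$ be two of the sets. At $z\in F$, the reproducing kernel of the common form is a nonzero multiple of $\prod_{\zeta\in F\setminus\{z\}}(\,\cdot-\zeta)$, and similarly for $F'$. The Hermitian symmetry of the kernel then shows that, for $z\in F$ and $z'\in F'$, the ratio $(z-z')/\overline{(z-z')}$ is a function of $z$ times a function of $z'$. So any two points of $F$ and any two points of $F'$ have a real cross-ratio. Hence $F\cup F'$ lies on a circle, and this circle is determined by $F$.

(b) The matrix of the form is $\sum\omega(z)v_zv_z^*$ with $v_z=(1,z)^{\mathsf T}$. It is scalar exactly when the pair is antipodal and $(1+|z|^2)\omega(z)$ is constant on it. A M\"obius change of variable makes the common matrix scalar. Conversely, a $2\times2$ matrix that is diagonal in two different orthogonal frames is scalar.
\end{proof}

In the next statement $f$ is not assumed to be finite-to-one.

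\begin{prop}\label{prop:alpha}
Let $f$ be any Borel map such that $f(X)$ is $\alpha$-determinantal with $\alpha=-1/m$. After a M\"obius change of variable, $f$ has the same fibres as a map~\eqref{eq:boole} and $\mu$ is of the form~\eqref{eq:iid}.
\end{prop}

\begin{proof}
Each of the $m$ determinantal parts has exactly $N$ points, so its kernel is a projection of rank $N$~\cite{HKPV}. Its intensity is equivalent to $\eta$. Hence there is a $\C^N$-valued function $\phi$ with $\int\phi\phi^*\de\eta=I$ and
\[
\det\int gA_y\,\de\eta\propto\Big(\det\int g\,\phi\phi^*\,\de\eta\Big)^m .
\]
Take for $g$ linear combinations of $1$ and of normalised indicators of cells of finer and finer partitions. By martingale convergence, for labels outside a null set,
\begin{equation}\label{eq:mart}
\det\Big(sA(1)+\sum_yt_yA_y\Big)\propto\det\Big(sI+\sum_yt_y\phi(y)\phi(y)^*\Big)^m .
\end{equation}
In particular $\operatorname{rank}A_y\leq m<n$, so $\sigma_y$ is carried by at most $m$ points. Thus $f$ decouples $X$. The parts have the same law, so all the $p_j$ equal one function $p$. The forms in Lemma~\ref{lem:diag} are therefore proportional.

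If $m\geq3$, Lemma~\ref{lem:circle} shows that $\mu$ is carried by a circle. We check that the same is true for $m=2$. By that lemma, we may assume that each fibre is a pair $\pm\xi_y$ on the unit sphere of $\R^3$. Freeze $N-2$ labels. Evaluating the Vandermonde determinant in $p(a,b)^2\propto\det G_4(\tau_a+\tau_b)$ gives
\[
p(a,b)=w(a)w(b)\big(1-(\xi_a\cdot\xi_b)^2\big),\qquad w>0.
\]
On the other hand, \eqref{eq:mart} gives $p(a,b)=|\theta_1(a)\theta_2(b)-\theta_2(a)\theta_1(b)|^2$ for some functions $\theta_1,\theta_2$. This is a kernel of rank at most $4$.

With $M_a=\xi_a\xi_a^{\mathsf T}$ we have $1-(\xi_a\cdot\xi_b)^2=\tr M_a\tr M_b-\tr M_aM_b$. This bilinear form has signature $(1,5)$ on symmetric $3\times3$ matrices. It is nondegenerate on the span of the $M_a$, because that span contains the positive vector $M_a+M_b$. So the span has dimension at most $4$, and the points $[\xi_a]$ lie on two independent conics. Two such conics meet in finitely many points and at most one line. Hence $\mu$ is carried by a great circle.

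In all cases we may now assume that $\mu$ is carried by $\R$. By Proposition~\ref{prop:line} and the uniqueness in Lemma~\ref{lem:fact}, the $m$ ensembles on the right of~\eqref{eq:family} have the same law. So the affine functions $y\mapsto R_y(s_j)$ are proportional, which means that the nodes form one fibre of $h$. After real M\"obius changes of $y$ and of $x$, the nodes are the poles of $h$ and one of them is $\infty$. The poles alternate with an admissible fibre, so the partial fraction expansion of $h$ is~\eqref{eq:boole}, up to an affine change of $y$. Since $S\propto Q$, the weight is~\eqref{eq:iid}.
\end{proof}

\subsection{The plane}

\begin{lem}\label{lem:plane}
Let $h$ be rational of degree $d\geq2$. For $z$ in a set of positive area, suppose that $h^{-1}(z)$ consists of $d$ finite points, carrying positive weights $\omega_z$. Suppose that the forms $G_d(\omega_z)$ are diagonal in a common basis. Then $h(x)=x^d$ after M\"obius changes of $x$ and $z$. In any such coordinates, each $\omega_z$ is uniform.
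\end{lem}

\begin{proof}
Let $u_1,\dots,u_d$ be the basis. Let $x_1(z),\dots,x_d(z)$ be the branches of $h^{-1}$ on a disc that meets the given set in positive area, and put $U=(u_j(x_i))_{i,j}$. Orthogonality gives
\begin{equation}\label{eq:hol}
U_{ij}(U^{-1})_{ji}=\frac{\omega_z(x_i)|u_j(x_i)|^2}{\sum_l\omega_z(x_l)|u_j(x_l)|^2}.
\end{equation}
The left side is holomorphic in $z$ and real on a set of positive area, so it is constant. Analytic continuation permutes the branches transitively, so the constant does not depend on $i$. It therefore equals $1/d$.

Put $g_j=u_j/u_1$. By~\eqref{eq:hol}, $g_j(x_i)/g_j(x_1)$ has modulus one on a set of positive area, so it is constant. Thus every conjugate of $g_j$ over $\C(h)$ is a constant multiple of $g_j$. The $g_j$ generate $\C(x)$. Hence $\C(x)/\C(h)$ is Galois, with an abelian group $\Gamma$ of $d$ M\"obius maps. Such a group is cyclic or is the Klein four-group.

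Regard $u_1$ as a binary form of degree $d-1$. Its zero divisor is the maximum of the polar divisors of the $g_j$, so it is $\Gamma$-invariant. This excludes the Klein group, since all its orbits have even size and $d-1=3$. So $\Gamma$ is cyclic and we may take $h=x^d$. The invariant divisor has degree less than $d$, so it is supported on $\{0,\infty\}$. Thus $u_1$ is a monomial, and~\eqref{eq:hol} shows that $\omega_z$ is uniform.
\end{proof}

\begin{prop}\label{prop:plane}
Suppose that $\mu$ is absolutely continuous with respect to area. After a M\"obius change of variable, one of the following holds:
\begin{itemize}
\item[(R)] $f$ has the same fibres as $x^m$, and $\mu$ is invariant under $x\mapsto e^{2\pi i/m}x$;
\item[(A)] $m=2$, the fibres are the pairs $\{x,x^*\}$, and the law of $X$ is invariant under $x\mapsto x^*$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{First case: for a set $B_1$ of labels of positive measure, the $F_y$ are fibres of one rational map of degree $m$.} By Lemmas~\ref{lem:diag} and~\ref{lem:plane}, we may assume that this map is $x^m$. Freezing $N-1$ labels from $B_1$ shows that $\sigma_y$ is uniform for almost every $y\in B_1$. Replace one of the frozen labels by an arbitrary label $a$. Then $|R_a|^2\sigma_y$ is also uniform. So $|R_a(e^{2\pi i/m}x)|=|R_a(x)|$ on a set of positive area, hence everywhere. Thus $F_a$ is a fibre of $x^m$. We may therefore take $B_1$ to be the set of all labels, and (R) follows.

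\emph{Second case: there is no such set.} Take $B$ and $U_c$ from Lemma~\ref{lem:core}. By L\"uroth's theorem, the ratios $R_b/R_{b'}$, $b,b'\in B$, generate a field $\C(h)$. Let $h=P/Q$ have degree $d$. Each $F_b$ is a union of $k=m/d$ fibres of $h$, and $k\geq2$ by assumption. Using~\eqref{eq:tensor}, regard the elements of $\Pol_m$ as $\Pol_d$-valued polynomials $w(z)$ of degree less than $k$.

By Lemma~\ref{lem:core}(b), multiplication by $R_b/R_{b'}$ preserves $U_c|_{F_y}$ for $y\neq b,b'$. Since $h$ is a rational expression in finitely many of these ratios, multiplication by $h$ does so too, for all but finitely many $y\in B$. Let $\pi_c$ be the projection on $U_c$ along the other summands. It commutes with $h$ on $F_y$, so it acts separately on each fibre of $h$ in $F_y$. That is, for infinitely many $z$ there is a matrix $\pi_c(z)$ with $(\pi_cw)(z)=\pi_c(z)w(z)$ for all $w$. It follows that $\pi_c(z^iu)=z^i\pi_c(u)$ for $u\in\Pol_d$ and $i<k$. Taking $i=k-1$ shows that $\pi_c(u)$ is constant in $z$. Therefore $U_c=\widetilde U_c\otimes\Pol_k$ for a decomposition $\Pol_d=\bigoplus_c\widetilde U_c$.

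Fix $b\in B$. For the other $y\in B$, with at most one exception,
\begin{equation}\label{eq:split}
G_m(|R_b|^2\tau_y)=\sum_{z\in h(F_y)}W_z\otimes G_k(\delta_z),
\end{equation}
where $W_z$ is the form on $\Pol_d$ given by the weights $|Q|^{2k-2}|R_b|^2\tau_y$ on $h^{-1}(z)$. The values $z$ that occur form a set of positive area. By Lemma~\ref{lem:core}(a), the $\widetilde U_c$ are orthogonal for each $W_z$. By the same lemma, for nonzero $u\in\widetilde U_c$ the weights $W_z(u)$ on the sets $h(F_y)$ satisfy the hypothesis of Lemma~\ref{lem:circle}.

A circle has zero area, so $k=2$. We may then choose the generator $h$ so that each $h(F_y)$ is an antipodal pair, and
\[
(1+|z|^2)W_z=(1+|z^*|^2)W_{z^*}.
\]
The form~\eqref{eq:split} is now $(1+|z|^2)W_z\otimes I$. Hence the $W_z$ are proportional on each $\widetilde U_c$, and they are diagonal in a common basis.

Suppose that $d\geq2$. Lemma~\ref{lem:plane} gives a M\"obius map $\gamma$ and a basis in which $W_z\propto\diag(|\gamma(z)|^{2j/d})_{0\leq j<d}$. Then $|\gamma(z)|=|\gamma(z^*)|$ on a set of positive area, hence everywhere. This fails at the zero of $\gamma$. So $d=1$ and $m=2$, and we may assume that the fibres with labels in $B$ are antipodal pairs $\pm\xi_y$.

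It remains to pass from $B$ to all labels. Freeze any $N-1$ labels. By Lemma~\ref{lem:diag}, the forms $G_2(\omega_y)$ span a space of dimension at most $2$. Identify traceless Hermitian $2\times2$ matrices with $\R^3$. For $y\in B$, the traceless part of $G_2(\omega_y)$ is, up to a fixed factor, $\xi_y$ times the difference of the two values of $(1+|x|^2)\omega_y(x)$. These vectors lie in a plane, and great circles are null. So the two values agree for almost every $y\in B$.

If $F_b$ is antipodal, then $|R_b(x)|/(1+|x|^2)$ is invariant under $x\mapsto x^*$. Freezing labels from $B$ therefore shows that $(1+|x|^2)^{n-1}\sigma_y$ is invariant for almost every $y\in B$. Replacing one frozen label by an arbitrary $a$ shows that $|R_a(x)|/(1+|x|^2)$ is invariant on a set of positive area, hence everywhere. So $F_a$ is antipodal, and we may take $B$ to be the set of all labels. Thus $(1+|x|^2)^{n-1}\mu$ is invariant. Relative to this measure, the density of $X$ is a product of squared chordal distances. This gives (A).
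\end{proof}

\section{Summary and remarks}
\label{sec:sum}

The results of Sections~\ref{sec:rat} and~\ref{sec:conv} combine into the following statement.

\begin{thm}
Let $m,N\geq2$. Let $X=\Ens_{mN}(\mu)$, where $\mu$ is a measure on $\C$ without atoms, and let $f$ be a Borel map.
\begin{itemize}
\item[(i)] Suppose that $\mu$ is carried by $\R$. Then $f$ decouples $X$ into $m$ parts if and only if it has the same fibres as a real rational map $h=P/Q$ of degree $m$, and
\[
\mu=|S/Q|^{\eps}\,Q^{-2N}\,h^*\nu ,
\]
with $\eps=\pm1$ and with $S=\prod_j(x-s_j)$ and $\nu$ as in Section~\ref{sec:id}. The parts of $h(X)$ are then necessarily
\[
\Ens_N\big(|P(s_j)-yQ(s_j)|^\eps\,\nu(\de y)\big),\qquad j=1,\dots,m.
\]
\item[(ii)] Suppose that $\mu$ is absolutely continuous with respect to area, and that $f$ decouples $X$ into $m$ parts. After a M\"obius change of variable, the fibres of $f$ are the orbits of a symmetry of $X$. This symmetry is the rotation of order $m$ or, only when $m=2$, the antipodal map.
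\item[(iii)] For arbitrary $\mu$ and $f$, the process $f(X)$ is $\alpha$-determinantal with $\alpha=-1/m$ and a self-adjoint kernel if and only if, after a M\"obius change of variable, $f$ has the same fibres as
\[
h(x)=x-\sum_{k=1}^{m-1}\frac{c_k}{x-a_k},\qquad\text{and}\qquad\mu=\prod_{k=1}^{m-1}(x-a_k)^{-2N}\,h^*\nu .
\]
Here the $a_k$ are distinct real numbers, the $c_k$ are positive, and $\nu$ is a measure on $\R$.
\end{itemize}
\end{thm}

Sufficiency in (i) and (iii) is Proposition~\ref{prop:id}. Necessity is given by Propositions~\ref{prop:line} and~\ref{prop:alpha}, and the uniqueness of the parts by Lemma~\ref{lem:fact}. Part (ii) is Proposition~\ref{prop:plane}. The rotation in (ii) does decouple the ensemble, as in~\cite{Rains03,Dubach}, because the monomials split into classes modulo $m$. So for $m\geq3$ part (ii) is also an equivalence.

\subsection{The GUE and polynomial potentials}

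The Theorem also explains why the new identities are not visible in the most familiar Hermitian models.

\begin{cor}
Let $\de\mu=e^{-V(x)}\de x$ on $\R$, where $V$ is a real polynomial, and let $m,N\geq2$. If $f$ decouples $\Ens_{mN}(\mu)$ into $m$ parts, then $m=2$, $V$ is even about some point $c$, and $f$ has the same fibres as $|x-c|$.
\end{cor}

\begin{proof}
By part (i), $e^{-2V}$ times a fixed rational function is constant on almost every fibre of $h$. For two branches $x_i(y),x_k(y)$ of $h^{-1}$, the algebraic function $V(x_i)-V(x_k)$ thus has an algebraic exponential, so it is constant. Averaging over the branches shows that $V$ is a rational function of $h$. The only pole of $V$ is $\infty$, so $h$ is a polynomial after a real M\"obius change of $y$. Large values of a real polynomial have at most two real preimages, while $\mu$ charges every interval. Hence $m=2$, and the rest follows.
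\end{proof}

For the GUE, the decomposition of the singular values~\cite{Forrester06,EL} is therefore the only decoupling at these sizes.

\subsection{Relation with excited fermions}

The image process of~\eqref{eq:model} has kernel $m\sum_{k<N}\psi_k(x)\psi_k(y)$, where the $\psi_k$ are the Hermite wavefunctions. At unit density, its bulk limit is the $\alpha$-determinantal process with kernel $\frac{\sin\pi\alpha(x-y)}{\pi\alpha(x-y)}$ that appears in~\cite{CMO}. In that paper the $m$ components come from Fermi shells, and they become independent only as the shells move apart. Here the $m$ sheets of $h$ act as an internal degree of freedom of the fermions. Formula~\eqref{eq:res} diagonalises it in a basis that does not depend on the position $y$, so independence is exact at finite $N$.

\subsection{Cases not covered}

The hypothesis $N\geq2$ cannot be dropped. Formula~\eqref{eq:res} holds for any real polynomial of degree $m$ whose zeros alternate with the nodes. For $N=1$, any measurable family of such disjoint fibres therefore decouples a suitable ensemble, whether or not it comes from a rational map.

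Proposition~\ref{prop:id} gives decouplings with $n$ in every residue class modulo $m$, but we have proved the converses only when $m$ divides $n$. For $\alpha$-determinantal images this is no restriction, since the parts have equal sizes. We have not classified the splittings of an $m$-to-one image into fewer than $m$ parts. Nor have we classified general decouplings for singular measures that are not carried by a circle.

\begin{thebibliography}{99}
\bibitem{BMS} Y. Belov, T. Y. Mengestie and K. Seip, Unitary discrete Hilbert transforms, \emph{J. Anal. Math.} \textbf{112} (2010), 383--393.
\bibitem{CT} I. Chalendar and D. Timotin, Commutation relations for truncated Toeplitz operators, arXiv:1305.6739.
\bibitem{CHPS} C. C\'ordova, B. Heidenreich, A. Popolitov and S. Shakirov, Orbifolds and exact solutions of strongly-coupled matrix models, arXiv:1611.03142.
\bibitem{Cowen} C. Cowen, On equivalence of Toeplitz operators, \emph{J. Operator Theory} \textbf{7} (1982), 167--172.
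\bibitem{CMO} F. D. Cunden, S. N. Majumdar and N. O'Connell, Free fermions and $\alpha$-determinantal processes, arXiv:1811.11556.
\bibitem{Dubach} G. Dubach, Powers of Ginibre eigenvalues, \emph{Electron. J. Probab.} \textbf{23} (2018); arXiv:1711.03151.
\bibitem{EL} A. Edelman and M. La Croix, The singular values of the GUE (less is more), \emph{Random Matrices Theory Appl.} \textbf{4} (2015), 1550021.
\bibitem{Forrester06} P. J. Forrester, Evenness symmetry and inter-relationships between gap probabilities in random matrix theory, \emph{Forum Math.} \textbf{18} (2006), 711--743.
\bibitem{Forrester24} P. J. Forrester, Ensemble inter-relations in random matrix theory, arXiv:2409.00964.
\bibitem{GVA} J. S. Geronimo and W. Van Assche, Orthogonal polynomials on several intervals via a polynomial mapping, \emph{Trans. Amer. Math. Soc.} \textbf{308} (1988), 559--581.
\bibitem{GP} C. Gu and L. Patton, Commutation relations for Toeplitz and Hankel matrices, \emph{SIAM J. Matrix Anal. Appl.} \textbf{24} (2003), 728--746.
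\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, Determinantal processes and independence, \emph{Probab. Surv.} \textbf{3} (2006), 206--229.
\bibitem{MT} T. S. Motzkin and O. Taussky, Pairs of matrices with property L, \emph{Trans. Amer. Math. Soc.} \textbf{73} (1952), 108--114.
\bibitem{Rains97} E. M. Rains, High powers of random elements of compact Lie groups, \emph{Probab. Theory Related Fields} \textbf{107} (1997), 219--241.
\bibitem{Rains03} E. M. Rains, Images of eigenvalue distributions under power maps, \emph{Probab. Theory Related Fields} \textbf{125} (2003), 522--538.
\bibitem{RT} K.-H. Rehren and G. Tedesco, Multilocal fermionization, \emph{Lett. Math. Phys.} \textbf{103} (2013), 19--36.
\bibitem{ST} T. Shirai and Y. Takahashi, Random point fields associated with certain Fredholm determinants I, \emph{J. Funct. Anal.} \textbf{205} (2003), 414--463.
\bibitem{STZ} E. Strouse, D. Timotin and M. Zarrabi, Unitary equivalence to truncated Toeplitz operators, arXiv:1011.6055.
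\end{thebibliography}

\end{document}
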